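# Weak recovery and sharp thresholds of the Stochastic Ising Block Model: minimum bisection reaches the Kesten–Stigum bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Ye's Stochastic Ising Block Model (SIBM), a hidden graph is drawn from a stochastic block model, and one observes samples of an Ising model on that graph. At zero temperature and with balanced spins, a sample is a minimum bisection, which is the maximum likelihood estimate of two equal communities. Ye found the number of samples needed for exact recovery. For weak recovery the signal is comparable to the noise, and at low temperature the Ising model is a spin glass.

We determine the weak recovery threshold at every temperature when the average degree $d$ tends to infinity, however slowly. Let $\lambda$ be the signal strength, normalized so that the Kesten–Stigum bound is $\lambda=1$, and let the inverse temperature be $B/\sqrt d$. With balanced spins, one sample suffices if $\lambda\min(B,1)>1$, and otherwise no bounded number of samples does. This holds for any number of communities of equal expected degree. In particular, minimum bisection is correlated with the communities if and only if $\lambda>1$. For two communities its overlap has order $(\lambda-1)^{3/4}$, and at constant degree it succeeds once $\lambda-1$ exceeds a multiple of $d^{-1/15}$. The proof rests on a convexity property of the Parisi equation.

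## I. Introduction

The stochastic block model (SBM) is a random graph with a planted partition. In its simplest form there are two equal communities, with edge probability $a/n$ inside them and $b/n$ across, where $a>b$. Put $d=(a+b)/2$ and $\lambda=(a-b)/(2\sqrt d)$. Weak recovery asks for an estimate that beats a random guess. It is possible exactly when $\lambda>1$, the Kesten–Stigum (KS) condition [DKMZ11, Mas14, MNS15, MNS18].

The maximum likelihood estimator in this model is the minimum bisection, and it is optimal for exact recovery [ABH16]. Its behavior near the KS bound is much less clear. The planted partition is then far from minimal, and exponentially many bisections unrelated to it have smaller cuts. The algorithms known to reach the bound use other statistics of the graph.

Ye [Ye20] placed this estimator in a family indexed by temperature. In his SIBM the graph is hidden, and one observes independent samples from

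$$P_{\sigma|G}(\sigma)\propto\exp\Big(\beta\sum_{i<j}\big(A_{ij}-\tfrac{\rho}{n}\big)\sigma_i\sigma_j\Big),\qquad \sigma\in\{\pm1\}^n, \tag{1}$$

where $A$ is the adjacency matrix. He interprets a sample as a poll of a population with two parties. The parameter $\beta$ measures peer pressure, and $\rho$ discourages consensus. For logarithmic degrees and large enough $\rho$, he showed that exact recovery takes $2\lfloor\beta^*/\beta\rfloor+1$ samples for an explicit $\beta^*$, apart from boundary cases. In his regime every sample lies within distance $o(n)$ of a known ground state.

This paper treats weak recovery, where no such description of the samples is available. Write $\beta=B/\sqrt d$. For $B>1$ the random edges alone freeze the opinions into a spin glass, and one might expect this to hide the parties. We prove that the threshold is

$$\lambda\min(B,1)=1\qquad\text{for all } B\in(0,\infty].$$

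Cooling thus lowers the threshold to the KS bound, where it stays down to zero temperature. The glass does reduce the accuracy: the overlap of a sample has order $(\lambda-1)^{3/4}$, whereas the best possible overlap has order $(\lambda-1)^{1/2}$ (see [DAM17]). In contrast with exact recovery, repeating the poll a bounded number of times never moves the threshold.

**Related works:** Dembo, Montanari and Sen [DMS17] related extremal cuts of sparse graphs to the Sherrington–Kirkpatrick (SK) model. Their argument detects communities by minimum bisection when $\lambda$ exceeds about $1.53$. Sen [Sen18] gave a variational formula for the minimum bisection of the SBM, and W.-K. Chen [Che14] gave one for the SK model with a ferromagnetic term. Our reduction follows these papers. Montanari and Sen [MS16] showed that a semidefinite relaxation approaches the KS bound at large degree.

The phase diagram proved here was predicted in physics. Toulouse [Tou80] argued that the boundary between the spin glass and the ferromagnet is vertical, and the small-field law behind the exponent $3/4$ is due to Parisi and Toulouse [Par80, PT80]. For the consequences for maximum likelihood see [JMR16]; the replica-symmetric approximation gives the wrong threshold $\sqrt{\pi/2}$. Zhang and Moore [ZM14] studied (1) by the cavity method. Liu et al. [LMR+24] proved weak recovery at high temperature and large $\lambda$. Rajaraman and Wu [RW25] obtained the threshold $\lambda B=1$ for $B<1$ in the Gaussian model, for Glauber dynamics under a mixing hypothesis.

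Toulouse's prediction depends on zero being an accumulation point of the support of the Parisi measure. That zero lies in the support is proved in [AC15]. Zhou [Zho25] established full replica symmetry breaking near the critical temperature, and Lopatto [Lop26] and H.-B. Chen [Che26] have announced it at all lower temperatures. We therefore do not claim the accumulation property at zero field as new. We give a short independent proof of it, in a form that survives the joint limit of small field and small temperature, and we use none of these three papers.

**Organization of the paper:** Section II states the results and Section III sketches the proof. Sections IV–VIII contain the details, and Section IX lists open questions. The inequality behind the convexity property is proved in the Appendix.

## II. Problem setup and main results

Fix $k\ge2$ and a positive probability vector $(p_1,\dots,p_k)$. We equip $\mathbb R^k$ with the inner product $\langle v,v'\rangle=\sum_\ell p_\ell v_\ell v'_\ell$, and take norms and gradients with respect to it. Let $M$ be a symmetric $k\times k$ matrix, acting by $(Mv)_\ell=\sum_{\ell'}M_{\ell\ell'}p_{\ell'}v_{\ell'}$. We assume $M\mathbf 1=0$, so that all communities have the same expected degree. Let $\lambda$ be the largest eigenvalue of $M$ on $\mathbf 1^\perp$.

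**Definition 1 (SBM).** Let $n$ be even, with every $p_\ell n$ an integer. The labeling $X\in[k]^n$ is uniform among those whose communities $V_\ell=\{i:X_i=\ell\}$ have sizes $p_\ell n$. Given $X$, each pair $\{i,j\}$ is an edge of $G$ independently with probability $(d+\sqrt d\,M_{X_iX_j})/n$.

The *symmetric model* has $k=2$, $p_1=p_2=1/2$ and $M_{11}=M_{22}=-M_{12}=\lambda>0$. Thus $a=d+\lambda\sqrt d$ and $b=d-\lambda\sqrt d$. For general $k$, the inequality $\lambda>1$ is the KS condition for the assortative part of the model [AS18].

**Definition 2 (Ising model).** For $\beta\in(0,\infty)$ and $\rho\in\mathbb R$, the Ising model on $G$ is the distribution (1). When $\rho=\infty$, we drop the term $\rho/n$ and allow only bisections, that is, vectors with $\sum_i\sigma_i=0$. When $\beta=\infty$, we take the uniform distribution on the maximizers of the sum in (1).

**Remark 1.** This is the family of [Ye20], whose repulsion coefficient $\alpha\log n$ is our $\beta\rho$. For $\beta=\rho=\infty$, a sample is a minimum bisection. For $\beta=\infty$ and $\rho=d$, it is a two-way partition of maximum modularity relative to the Erdős–Rényi null model.

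**Definition 3 (SIBM).** Draw $(X,G)$ from the SBM. Then draw $\sigma^{(1)},\dots,\sigma^{(m)}$ independently from the Ising model on $G$. Only these samples are observed.

For $\sigma\in\{\pm1\}^n$, let $s_\ell(\sigma)$ be the average spin in $V_\ell$. For $s\in\mathbb R^k$ put
$$\bar s=\langle s,\mathbf 1\rangle,\qquad \operatorname{ov}(s)=\|s-\bar s\mathbf 1\|.$$
The *overlap* of $\sigma$ is $\operatorname{ov}(\sigma)=\operatorname{ov}(s(\sigma))$. In the symmetric model with labels $\pm1$, it equals $|\sum_i\sigma_iX_i|/n$.

**Definition 4 (Weak recovery).** An estimate $\hat\sigma\in\{\pm1\}^n$ *achieves weak recovery* if, for some $c>0$, we have $\operatorname{ov}(\hat\sigma)\ge c$ with probability $1-o(1)$. The samples are *uninformative* if $\operatorname{ov}(\hat\sigma)\to0$ in probability for every estimate computed from them.

Unless stated otherwise, we assume that as $n\to\infty$,

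$$d\to\infty,\quad d=o(n),\quad B_n:=\beta\sqrt d\to B\in(0,\infty],\quad \lambda_{0,n}:=\frac{d-\rho}{\sqrt d}\to\lambda_0\in[-\infty,\infty). \tag{2}$$

The number $\lambda_0$ measures the net tendency to consensus. We write $\chi=\min(B,1)$.

**Main Problem:** *For which parameters does a bounded number of samples allow weak recovery, and how many samples are needed?*

**Theorem 1.** *Consider the symmetric model.*

*(i) If $\lambda\chi>1$ and $\lambda_0<\lambda$, then the sample $\sigma^{(1)}$ itself achieves weak recovery.*

*(ii) If $\lambda\chi\le1$ or $\lambda_0>\lambda$, then the samples are uninformative for every fixed $m$.*

The condition $\lambda_0<\lambda$ compares $\rho$ with $b$, and corresponds to Ye's condition $\alpha>b\beta$. Above the KS bound, the critical inverse temperature is $2/(a-b)$. The next theorem allows any number of communities, still with binary spins.

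**Theorem 2.** *Consider any SBM as in Definition 1, and suppose that $\lambda_0\le1/\chi$. If $\lambda\chi>1$, then $\sigma^{(1)}$ achieves weak recovery. If $\lambda\chi\le1$, then the samples are uninformative for every fixed $m$.*

*Moreover, with probability $1-o(1)$, every minimum bisection of $G$ has overlap at least some $c>0$ if $\lambda>1$, and every minimum bisection has overlap $o(1)$ if $\lambda\le1$.*

Our last result describes the samples just above the threshold.

**Theorem 3.** *Consider the symmetric model with $1<\lambda\le2$.*

*(i) Let $B\in(1,\infty]$ and $\lambda_0\le1$. There are $c,C>0$, depending only on $B$, such that with probability $1-o(1)$,*
$$c(\lambda-1)^{3/4}\le\operatorname{ov}(\sigma^{(1)})\le C(\lambda-1)^{3/4}.$$

*(ii) There are absolute constants $c,C>0$ with the following property. If $d$ is a constant and $\lambda\ge1+Cd^{-1/15}$, then with probability $1-o(1)$ every minimum bisection has overlap at least $c(\lambda-1)^{3/4}$.*

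## III. Sketch of the proof

### A. Why is $\lambda\chi=1$ the threshold?

At large degree, the centered adjacency matrix can be replaced by a Gaussian matrix. The measure (1) then becomes an SK model with an additional energy $\frac n2(\lambda_0\bar s^2+\langle s,Ms\rangle)$.

Let $F(h)$ be the SK free energy in an external field $h$, and suppose that $F(h)=F(0)+\chi h^2/2+o(h^2)$. The coefficient $\chi$ is the susceptibility. By Legendre duality, a small overlap $\epsilon$ costs $\epsilon^2/(2\chi)$, while the planted term gains $\lambda\epsilon^2/2$. The gain is larger exactly when $\lambda\chi>1$. A concavity property excludes an earlier jump to a large overlap.

### B. Why is the susceptibility constant for $B\ge1$?

The Parisi formula expresses $F$ through a measure $\mu$ on $[0,1]$ and a function $\Gamma$. At zero field, $\Gamma(0)=0$ and $\Gamma'(0)$ is the square of the susceptibility. The support of $\mu$ consists of maximizers of $f(t)=\int_0^t(\Gamma(t')-t')\,dt'$. If the support accumulates at zero, then $\Gamma'(0)=1$.

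Suppose instead that the support begins with two points $0<q$. We prove that $\Gamma(t)/t$ is strictly convex on $(0,q)$. At $q$ this function equals $1$ and has nonpositive slope, so it exceeds $1$ on $(0,q)$. Hence $f(q)>f(0)$, a contradiction.

### C. The exponent $3/4$

In a small field $h$, the smallest point $q$ of the support satisfies both $\Gamma(q)=q$ and $\Gamma'(q)=1$. A Hermite expansion turns these equations into $q\asymp h^{2/3}$ and $1-F'(h)/h\asymp h^{4/3}$. The overlap is $h/\lambda$, where $F'(h)/h=1/\lambda$.

### D. Multiple samples

Below the threshold, the planted term changes the relevant weights by a factor $e^{o(n)}$. Without that term the samples are independent of $X$, so any macroscopic dependence on $X$ costs an amount of order $n$. The planted term cannot pay this cost.

## IV. The graph can be replaced by Gaussian couplings

Condition on $X$. For an array $Y$, put $H_Y(\sigma)=\sum_{i<j}Y_{ij}\sigma_i\sigma_j$. Let $Y=(A-EA)/\sqrt d$, and let $W$ have independent $N(0,1/n)$ entries above the diagonal. Up to a constant, the exponent in (1) is $B_n[H_Y(\sigma)+nU(s(\sigma))]$, where

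$$U(s)=U_0(s)+\tfrac12\langle s,Ms\rangle,\qquad U_0(s)=\tfrac12\lambda_{0,n}\bar s^2.$$

If $\rho=\infty$, then $U_0$ is $0$ on bisections and $-\infty$ elsewhere. For a function $V$ of $s$ and a set $\mathcal A$ of $m$-tuples of configurations, define

$$\mathcal F_Y(V;\mathcal A)=\frac1{nB_n}\log\sum_{\mathcal A}\exp\Big(B_n\sum_{j=1}^m\big[H_Y(\sigma^{(j)})+nV(s(\sigma^{(j)}))\big]\Big).$$

For $B_n=\infty$ this is the corresponding maximum divided by $n$. Put $\mathcal F=E\mathcal F_W$, and omit $\mathcal A$ when $m=1$ and all configurations are allowed. The derivative of $\mathcal F_Y$ in $1/B_n$ is an entropy per site. Therefore

$$\text{replacing $B_n$ by $B'$ changes $\mathcal F_Y$ by at most } m\log2\,\big|1/B_n-1/B'\big|. \tag{3}$$

**Proposition 1.** *Let $1\le d\le n$. Uniformly in $B_n$, $V$ and $\mathcal A$ for which the sum is nonzero,*
$$|E\mathcal F_Y-E\mathcal F_W|\le C\big(d^{-1/6}+\sqrt{d/n}\big),\qquad \operatorname{Var}\mathcal F_Y+\operatorname{Var}\mathcal F_W\le C/n,$$
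*where $C$ depends only on $m$ and a bound on the entries of $M$.*

*Proof.* The function $\mathcal F_Y$ is $(m/n)$-Lipschitz in each entry, and each entry has variance $O(1/n)$. The Efron–Stein inequality gives the variance bounds.

The second and third derivatives in one entry are $O(B_n/n)$ and $O(B_n^2/n)$, since they are multiples of cumulants of a variable bounded by $m$. Also
$$\operatorname{Var}Y_{ij}=\tfrac1n\big(1+O(d^{-1/2}+d/n)\big),\qquad E|Y_{ij}|^3+E|W_{ij}|^3=O\big(1/(n\sqrt d)\big).$$
Replace the entries of $Y$ by those of $W$ one at a time. By Taylor's formula, the total change in expectation is $O\big(B_n(d^{-1/2}+d/n)+B_n^2d^{-1/2}\big)$. This suffices if $B_n\le B':=\min(d^{1/6},\sqrt{n/d})$. Otherwise, first replace $B_n$ by $B'$ using (3). ∎

We use the proposition in the following form. Under (2),

$$\mathcal F(U;\mathcal A)\le m\mathcal F(U)-c\ \text{ for large } n\quad\Longrightarrow\quad P\big((\sigma^{(1)},\dots,\sigma^{(m)})\in\mathcal A\big)\to0. \tag{4}$$

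Indeed, for almost all $G$ the conditional probability of $\mathcal A$ is at most $e^{-cB_nn/2}$. When $\beta=\infty$, this says that $\mathcal A$ contains no tuple of maximizers.

## V. The susceptibility equals $\min(B,1)$

For $v\in\mathbb R^k$, let $F_B(v)$ be the limit of $\mathcal F(\langle v,\cdot\rangle)$ when $B_n\to B$. This is the SK free energy with field $v_\ell$ on $V_\ell$. It exists for $B<\infty$ by the Parisi formula below, and then for $B=\infty$ by (3). It is convex, and it is even in each coordinate by the symmetry of $W$. We abbreviate $F=F_B$, and $F(h)=F(h\mathbf 1)$ for scalar $h$.

**Proposition 2.** *For every $B\in(0,\infty]$:*

*(a) $F$ is continuously differentiable, and $\nabla F(v)=\chi v+o(\|v\|)$ as $v\to0$.*

*(b) $F(v)\le F(\|v\|)$ for all $v$.*

*(c) $F(h)<F(0)+\chi h^2/2$ for all $h\ne0$.*

### A. Known facts about the Parisi formula

Let $B<\infty$. For a probability measure $\mu$ on $[0,1]$, put $\gamma(t)=B\mu([0,t])$ and let $\Phi$ solve

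$$\Phi_t+\tfrac12\big(\Phi_{xx}+\gamma\,\Phi_x^2\big)=0,\qquad\Phi(1,x)=B^{-1}\log(2\cosh Bx). \tag{5}$$

The Parisi formula [Gue03; Tal11, Ch. 14] states that

$$F_B(v)=\min_\mu\Big\{\sum_\ell p_\ell\Phi(0,v_\ell)-\frac12\int_0^1t\gamma(t)\,dt\Big\}. \tag{6}$$

It is usually stated for i.i.d. fields. Fixing their proportions changes only $o(n)$ of them.

The following facts are standard; see [AC15, JT17]. The function $u=\Phi_x$ is odd and smooth in $x$, with bounded derivatives, and it satisfies $|u|<1$ and $0<u_x\le B$. Let
$$dZ_t=\gamma(t)u(t,Z_t)\,dt+d\mathcal W_t,\qquad P(Z_0=v_\ell)=p_\ell,$$
where $\mathcal W$ is a Brownian motion. Define
$$\Gamma(t)=E\,u(t,Z_t)^2,\qquad f(t)=\int_0^t(\Gamma(t')-t')\,dt'.$$
The first variation of the functional in (6) is $\frac12\int(\Gamma(t)-t)\,\delta\gamma(t)\,dt$. Hence

$$\text{a minimizing $\mu$ is supported on the maximizers of $f$ in $[0,1]$.} \tag{7}$$

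Itô's formula gives the identities below, with all functions evaluated at $(t,Z_t)$. The last two hold on intervals where $\gamma$ equals a constant $\kappa$.

$$\Gamma'=Eu_x^2,\qquad \Gamma''=E[u_{xx}^2-2\kappa u_x^3],\qquad \Gamma'''=E[u_{xxx}^2-12\kappa u_xu_{xx}^2+6\kappa^2u_x^4]. \tag{8}$$

Finally, $\zeta=-u_{xx}$ vanishes at $x=0$ and solves $\zeta_t+\frac12\zeta_{xx}+\gamma u\zeta_x+3\gamma u_x\zeta=0$. For $x>0$ and $t<t'$ we therefore have

$$\zeta(t,x)=E\Big[\zeta(t',Z_{t'})\,e^{3\int_t^{t'}\gamma u_x}\,\mathbb 1\{Z>0\text{ on }[t,t']\}\ \Big|\ Z_t=x\Big]. \tag{9}$$

Taking $t'=1$ recovers the known fact that $u(t,\cdot)$ is concave on $(0,\infty)$.

### B. Small-field limits

We treat zero temperature by compactness, in the spirit of [AC17]. Fix $B\in(0,\infty]$. Take finite $B_j\to B$, fields $v_j\to0$, and minimizers $\mu_j$ in (6). A subscript $j$ marks the associated objects.

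**Lemma 1.** *Along a subsequence, the following hold.*

*(i) The supports of $\mu_j$ converge in Hausdorff distance to a set $S$, and $\gamma_j\to\gamma$ almost everywhere.*

*(ii) For each $t_0<1$, the functions $\gamma_j$ and each $x$-derivative of $u_j$ are bounded on $t\le t_0$, uniformly in $j$. The $u_j$ and their $x$-derivatives converge locally uniformly to a function $u$ and its $x$-derivatives.*

*(iii) Define $Z$, $\Gamma$ and $f$ from $(\gamma,u)$, with $Z_0=0$. Then (8) and (9) hold at times less than $1$. Every point of $S$ maximizes $f$, and $1\notin S$.*

*(iv) Each $u(t,\cdot)$ is odd, nondecreasing, nonzero, and concave on $(0,\infty)$. Moreover $\tau:=-u_{xxx}(0,0)>0$.*

*Proof.* The functions $\pm x+\frac12\int_t^1\gamma_j$ solve the equation in (5). Comparison with them gives the lower bound below, and $u_j^2\le1$ gives the upper bound:

$$0\le\Phi_j(t,x)-|x|-\frac12\int_t^1\gamma_j\le\sqrt{1-t}+\frac{\log2}{B_j}. \tag{10}$$

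By (6) and the monotonicity of $\gamma_j$,
$$F_{B_j}(v_j)\ge\frac12\int_0^1(1-t')\gamma_j(t')\,dt'\ge\frac14(1-t)^2\gamma_j(t).$$
So $\gamma_j$ is uniformly bounded away from $t=1$. The function $u_j$ is bounded by $1$ and solves $u_t+\frac12u_{xx}+\gamma_juu_x=0$. Interior parabolic estimates now bound all its $x$-derivatives on $t\le t_0$, and the equation makes them Lipschitz in $t$. Compactness gives (i) and (ii).

The limit solves the same equation, so (8) and (9) hold for it. The diffusions converge on $[0,t_0]$ by Gronwall's inequality. Thus $f_j\to f$ uniformly on $[0,1]$, and (7) shows that every point of $S$ maximizes $f$.

To show $1\notin S$, it is enough to prove that $\Gamma(t)<t$ for $t$ near $1$. We only need this, and only claim it, in two cases: when $B<\infty$, and when $\gamma$ is constant on $(0,1)$. Part (iii) is to be read with this restriction on its last assertion.

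If $B<\infty$, the drifts are bounded on $[0,1]$, so $\Gamma_j(t)\le\Gamma_j(1)\le1-c$.

Suppose that $B=\infty$ and $\gamma\equiv\kappa$. By (10), $u$ is the derivative of the solution with terminal value $|x|$. With $g$ standard normal and $x'=x+\sqrt{1-t}\,g$, this gives
$$u(t,x)=\frac{E[\operatorname{sign}(x')e^{\kappa|x'|}]}{E\,e^{\kappa|x'|}}.$$
Hence $|u|\le1-c$ for $|x|\le\sqrt{1-t}$. For $t\ge1/2$, the density of $Z_t$ is bounded below near zero. It follows that $1-\Gamma(t)\ge c'\sqrt{1-t}$, as required.

The shape properties in (iv) pass to the limit, and (10) shows that $u(t,x)\to1$ as $x\to\infty$. In particular, $\zeta(1/2,\cdot)$ is positive on some interval in $(0,\infty)$. On the positive half-line the drift is nonnegative and bounded. So for small $x>0$, the diffusion started at $x$ stays positive and lies in that interval at time $1/2$ with probability at least $cx$. By (9), $\zeta(0,x)\ge c'x$, which gives $\tau>0$. ∎

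### C. The support has no first gap

**Lemma 2.** *In the setting of Lemma 1, suppose that $\gamma\equiv\kappa>0$ on $(0,q)$. Then $\psi(t)=\Gamma(t)/t$ is strictly convex on $(0,q)$.*

*Proof.* Fix $t\in(0,q)$. By Girsanov's theorem and (5), the density of $Z_t$ is proportional to $\exp\big(\kappa\int_0^xu(t,x')\,dx'-x^2/(2t)\big)$. Put
$$w(x)=\kappa\sqrt t\,u(t,\sqrt t\,x).$$
The density of $Z_t/\sqrt t$ then has logarithmic derivative $w(x)-x$. Since $t^3\psi''=t^2\Gamma''-2t\Gamma'+2\Gamma$, the identities (8) give
$$\kappa^2t^4\psi''(t)=E\big[w''^2-2w'^3-2w'^2+2w^2\big],$$
with the functions evaluated at $Z_t/\sqrt t$. This is positive by Lemma 5 in the Appendix. ∎

**Lemma 3.** *In the setting of Lemma 1, $u_x(0,0)=\chi$. If $B>1$, then zero is an accumulation point of $S$.*

*Proof.* We have $\Gamma(0)=0$ and $\Gamma'(0)=u_x(0,0)^2$.

Suppose first that $S=\{0\}$. For each $t>0$ we have $\gamma_j(t)=B_j$ for large $j$. Lemma 1(ii) then forces $B<\infty$, and $\gamma\equiv B$. In this case $u(t,x)=\tanh Bx$, so $u_x(0,0)=B$. Since zero maximizes $f$, we have $\Gamma'(0)\le1$. Thus $B\le1$ and $u_x(0,0)=\chi$.

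Now let $S\ne\{0\}$, and suppose that zero is not an accumulation point. Let $q$ be the smallest positive point of $S$. Then $\gamma$ equals a constant $\kappa$ on $(0,q)$. If $q=1$, then $\gamma$ is constant on $(0,1)$, and the proof of Lemma 1 gives $1\notin S$. So $q<1$. As $q$ is an interior maximizer of $f$,
$$\psi(q)=1,\qquad \psi'(q)=\frac{\Gamma'(q)-1}{q}\le0.$$

If $\kappa=0$, then $\Gamma''=Eu_{xx}^2>0$ on $(0,q)$. Together with $\Gamma(0)=0$ and $\Gamma(q)=q$, this gives $\Gamma'(q)>1$, a contradiction.

If $\kappa>0$, then $0\in S$, because $\gamma$ vanishes to the left of $\min S$. Lemma 2 gives $\psi>1$ on $(0,q)$. Hence $f(q)>f(0)$, again a contradiction.

So zero is an accumulation point of $S$. Since $\Gamma(t)=t$ on $S\cap(0,1)$, we obtain $u_x(0,0)=1$. The bound $u_x\le B$ shows that $B\ge1$, so $\chi=1$. ∎

### D. Proof of Proposition 2

Let $B<\infty$ and let $\mu$ be a minimizer at $v$. Using the same $\mu$ at $v'$ gives

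$$F(v')-F(v)\le\sum_\ell p_\ell\int_{v_\ell}^{v'_\ell}u(0,x)\,dx\le\big\langle(u(0,v_\ell))_\ell,\,v'-v\big\rangle+C\|v'-v\|^2. \tag{11}$$

A convex function with such an upper bound is differentiable, so $\nabla F(v)=(u(0,v_\ell))_\ell$. By the estimates in Lemma 1, which apply to all bounded fields, $C$ stays bounded as $B\to\infty$. Hence $F_\infty$ is also differentiable, and $\nabla F_B\to\nabla F_\infty$. Differentiable convex functions are continuously differentiable.

Let $v_j\to0$ be nonzero. Take $B_j=B$ if $B$ is finite. Otherwise take $B_j\to\infty$ so fast that

$$\|\nabla F_{B_j}(v_j)-\nabla F(v_j)\|\le\|v_j\|^3. \tag{12}$$

Lemmas 1 and 3 give $\nabla F(v_j)=\chi v_j+o(\|v_j\|)$ along a subsequence. The sequence was arbitrary, so (a) follows.

Since $u(0,x)/x$ is nonincreasing on $(0,\infty)$, the function $\Phi(0,\sqrt x)$ is concave. Insert a minimizer for the field $\|v\|\mathbf 1$ into (6) at $v$, and apply Jensen's inequality. This proves (b) for finite $B$, and hence in the limit.

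For (c), apply the first inequality in (11) at $v_j=0$ and pass to the limit. For $h>0$ this gives $F(h)-F(0)\le\int_0^hu(0,x)\,dx$. By concavity $u(0,x)\le\chi x$, and the inequality is strict for small $x>0$ because $\tau>0$. ∎

## VI. The first correction has order $h^{4/3}$ when $B>1$

**Proposition 3.** *For $B\in(1,\infty]$, we have $1-F'(h)/h=\Theta(h^{4/3})$ as $h\downarrow0$.*

*Proof.* Let $h_j\downarrow0$ and $v_j=h_j\mathbf 1$. Choose $B_j$ as in (12), and pass to the subsequence of Lemma 1. It suffices to prove

$$1-\frac{u_j(0,h_j)}{h_j}=\Big(\frac{(3\tau)^{2/3}}4+o(1)\Big)h_j^{4/3}. \tag{13}$$

Let $q_j$ be the smallest point in the support of $\mu_j$. By Lemma 3, $q_j\to0$. Since $\Gamma_j(0)>0$, condition (7) gives $q_j>0$ and $\Gamma_j(q_j)=q_j$.

We claim that $\Gamma_j'(q_j)=1$ for large $j$. This is clear if $q_j$ is not isolated in the support. Otherwise let $q'_j$ be the next point of the support. It exists and tends to zero, because zero is an accumulation point of $S$.

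On $(q_j,q'_j)$, the function $\gamma_j$ is a bounded constant and the diffusion tends to zero in probability. Since $u_{xx}(0,0)=0$, the last identity in (8) gives $\Gamma_j'''\ge\tau^2-o(1)>0$ on this interval. By (7), the function $\Gamma_j(t)-t$ vanishes at both endpoints and has integral zero. It therefore has an interior zero, and its derivative has two. This derivative is strictly convex, so it is positive at $q_j$. That contradicts the maximality of $f_j(q_j)$, and proves the claim.

Write $q=q_j$ and $h=h_j$. Let $a_0,a_1,\dots$ be the coefficients of
$$R(z)=u_j(q,h+\sqrt q\,z)$$
in the orthonormal Hermite basis. Since $\gamma_j=0$ on $[0,q)$, the equations $\Gamma_j(q)=q$ and $\Gamma_j'(q)=1$ say that $ER(g)^2=ER'(g)^2=q$ for standard normal $g$. In terms of the coefficients,

$$\sum_ia_i^2=\sum_iia_i^2=q,\qquad a_i=\frac{q^{i/2}}{\sqrt{i!}}\,\partial_x^iu_j(0,h). \tag{14}$$

Lemmas 1 and 3 and the oddness of $u_j$ give
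$$a_0\sim h,\qquad a_2=O(qh),\qquad a_3^2\sim\frac{\tau^2q^3}{6},\qquad \sum_{i\ge4}ia_i^2\le ER^{(4)}(g)^2=O(q^4).$$
By (14), $a_0^2=\sum_{i\ge2}(i-1)a_i^2$. Hence $h^2\sim\tau^2q^3/3$. Using (14) once more,
$$1-\partial_xu_j(0,h)^2=\frac1q\sum_{i\ge2}ia_i^2\sim\frac{\tau^2q^2}2.$$
Finally, $u_j(0,h)/h=\partial_xu_j(0,h)+O(h^2)$ and $h^2=o(q^2)$. So the left side of (13) is asymptotic to $\tau^2q^2/4$. Substituting for $q$ gives (13). ∎

## VII. One sample achieves weak recovery when $\lambda\chi>1$

We first translate Proposition 2 into bounds at a prescribed magnetization.

**Lemma 4.** *(a) For continuous $V$ and closed $K\subseteq[-1,1]^k$,*
$$\limsup_n\mathcal F(V;s\in K)\le\sup_{s\in K}\inf_v\big[F(v)-\langle v,s\rangle+V(s)\big].$$

*(b) Suppose that $s^*=\nabla F(v)$ has $\bar s^*=0$. For $\epsilon>0$, let $\mathcal A$ be the set of bisections with $\|s(\sigma)-s^*\|\le\epsilon$. Then*
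$$\liminf_n\mathcal F(0;\mathcal A)\ge F(v)-\langle v,s^*\rangle.$$

*Proof.* (a) For each $s\in K$, choose $v$ that nearly attains the infimum, or makes the bracket very negative if the infimum is $-\infty$. On a small ball around $s$, the function $V-\langle v,\cdot\rangle$ is nearly constant. So the free energy of that ball is at most the bracket, up to a small error. Finitely many balls cover $K$. By the variance bound in Proposition 1, the free energy of their union is the largest of their free energies, up to $o(1)$.

(b) Apply (a) with $V=\langle v,\cdot\rangle$ and $K=\{\|s-s^*\|\ge\delta\}$. The function being maximized is upper semicontinuous. It is less than $F(v)$ unless $s$ is a subgradient of $F$ at $v$, that is, unless $s=s^*$. Therefore the configurations with $\|s-s^*\|<\delta$ carry the whole free energy $F(v)$.

Each of them can be made into a bisection by flipping at most $\delta n/2$ spins. This changes $s$ by $O(\delta)$ and $H_W$ by $O(\|W\|_{\rm op}\sqrt\delta\,n)$, where $E\|W\|_{\rm op}=O(1)$. Each bisection has at most $e^{O(\delta\log(1/\delta))n}$ preimages. Now let $\delta\to0$. ∎

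Since $U_0$ vanishes on bisections, part (b) gives

$$\liminf_n\mathcal F(U)\ge F(v)-\langle v,s^*\rangle+\tfrac12\langle s^*,Ms^*\rangle\qquad\text{if } s^*=\nabla F(v),\ \bar s^*=0. \tag{15}$$

For $\Lambda>0$ define
$$\Psi_\Lambda(h)=F(h)-\frac{h^2}{2\Lambda}.$$
Take $v=\Lambda s$ in part (a), and use Proposition 2(b), the identity $\|s\|^2=\bar s^2+\operatorname{ov}(s)^2$ and the bound $\langle s,Ms\rangle\le\lambda\operatorname{ov}(s)^2$. For every real $\lambda_1\ge\lambda_0$ we obtain

$$\limsup_n\mathcal F(U;s\in K)\le\sup_{s\in K}\Big[\Psi_\Lambda(\Lambda\|s\|)-\frac{\Lambda-\lambda_1}2\bar s^2-\frac{\Lambda-\lambda}2\operatorname{ov}(s)^2\Big]. \tag{16}$$

### A. Proof of Theorem 2 when $\lambda\chi>1$

Take $\Lambda=\lambda_1=1/\chi$ in (16). By Proposition 2(c),

$$\limsup_n\mathcal F(U;\operatorname{ov}\le\epsilon)\le F(0)+\tfrac12(\lambda-1/\chi)\epsilon^2. \tag{17}$$

Let $\phi\perp\mathbf 1$ be a unit eigenvector of $M$ with eigenvalue $\lambda$. By Proposition 2(a) and the intermediate value theorem, for small $h$ there is $h_0=o(h)$ such that $s^*=\nabla F(h\phi+h_0\mathbf 1)$ has $\bar s^*=0$. Then $s^*=\chi h\phi+o(h)$, and (15) gives
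$$\liminf_n\mathcal F(U)\ge F(0)+\tfrac12\chi(\lambda\chi-1)h^2+o(h^2).$$
Fix $h$ for which this exceeds $F(0)$, and then take $\epsilon$ small. By (4), the sample has overlap greater than $\epsilon$ with probability $1-o(1)$. For $\beta=\rho=\infty$, the conclusion holds for all minimum bisections at once. ∎

### B. Proof of Theorem 1(i)

Since $\lambda\chi>1$, Proposition 2(a) gives $\max\Psi_\lambda>F(0)$. The nonnegative maximizers form a compact set $\mathcal H$. Each of them satisfies $F'(h)=h/\lambda$, and $|F'|\le1$, so $\mathcal H\subset(0,\lambda]$.

Let $\phi=(1,-1)$ and $h\in\mathcal H$. The function $F$ is symmetric in its two coordinates and even in each, so $\nabla F(h\phi)=(h/\lambda)\phi$. By (15),
$$\liminf_n\mathcal F(U)\ge\max\Psi_\lambda.$$
Now apply (16) with $\Lambda=\lambda$ and a real $\lambda_1\in[\lambda_0,\lambda)$. Together with (4), this shows that

$$\operatorname{dist}\big(\lambda\operatorname{ov}(\sigma^{(1)}),\,\mathcal H\big)\to0\quad\text{in probability.} \tag{18}$$

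Since $\min\mathcal H>0$, the sample achieves weak recovery. ∎

### C. Proof of Theorem 3

Here $\chi=1$. By Proposition 2(c), zero is the unique maximizer of $\Psi_1$, so $\max\mathcal H\to0$ as $\lambda\downarrow1$. Every $h\in\mathcal H$ satisfies
$$1-F'(h)/h=1-1/\lambda.$$
Proposition 3 now gives $h=\Theta((\lambda-1)^{3/4})$ for $\lambda$ near $1$. For the remaining $\lambda\le2$, the same equation keeps $h$ bounded away from zero. Part (i) follows from (18).

For part (ii), take $\beta=\rho=\infty$. Integrating Proposition 3 gives, for small $h$,
$$\Psi_\lambda(h)\ge F(0)+\tfrac12(1-1/\lambda)h^2-Ch^{10/3}.$$
Let $h$ be a small multiple of $(\lambda-1)^{3/4}$. Then
$$\liminf_n\mathcal F(U)\ge F(0)+c_1(\lambda-1)^{5/2}.$$
With $\epsilon=\sqrt{c_1}(\lambda-1)^{3/4}$, the bound (17) is smaller than this by $\frac12c_1(\lambda-1)^{5/2}$. These Gaussian estimates do not involve $d$. By Proposition 1, the gap persists for the graph, with probability $1-o(1)$, when $(\lambda-1)^{5/2}$ exceeds a large multiple of $d^{-1/6}$. This is the stated condition. ∎

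## VIII. Weak recovery is not solvable when $\lambda\chi\le1$ or $\lambda_0>\lambda$

For a tuple of $m$ configurations and a pattern $\omega\in\{\pm1\}^m$, let $I_\omega$ be the set of vertices whose spins form that pattern. Let $\mathcal D_\delta$ be the set of tuples such that, for some $\omega$ and $\ell$,
$$\big|\,|I_\omega\cap V_\ell|-p_\ell|I_\omega|\,\big|\ge\delta n.$$
Put $N_n=\mathcal F(U_0)$. The Gaussian model with potential $U_0$ does not depend on $X$.

**Proposition 4.** *For fixed $m$ and $\delta>0$, there is $c>0$ such that $\mathcal F(U_0;\mathcal D_\delta)\le mN_n-c$ for large $n$.*

*Proof.* By symmetry the left side is the same for every $X$, so we may take $X$ uniform and independent of $W$. By Hoeffding's inequality for sampling without replacement, a fixed tuple lies in $\mathcal D_\delta$ with probability at most $e^{-c_0n}$.

Suppose that $B<\infty$. The expected Gibbs probability of $\mathcal D_\delta$ is at most $e^{-c_0n}$, and Jensen's inequality gives the bound $mN_n-c_0/B_n$.

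Suppose that $B=\infty$. By (3) we may take $B_n=\infty$. Let $L(W)$ be the maximum of $H_W+nU_0$, and let $\mathcal N$ be the set of configurations within $\epsilon^2n$ of this maximum. We show that $\mathcal N$ is usually small.

Let $W'$ be an independent copy of $W$. Then $W+\epsilon W'$ has the law of $\sqrt{1+\epsilon^2}\,W$, and $E\max H_W=O(n)$. Therefore
$$EL(W)-\epsilon^2n+\epsilon E\max_{\mathcal N}H_{W'}\le EL(W+\epsilon W')\le EL(W)+C\epsilon^2n.$$
It follows that $E\max_{\mathcal N}H_{W'}\le C'\epsilon n$. Conditionally on $W$, this expectation is always nonnegative.

Put $c_1=c_0/(2m)$. A set of $e^{c_1n}$ configurations contains $e^{c_1n/2}$ of them whose pairwise normalized inner products are bounded away from $\pm1$. By Sudakov's inequality, the conditional expectation is at least $c_2n$ whenever $|\mathcal N|\ge e^{c_1n}$. So for small $\epsilon$, we have $|\mathcal N|<e^{c_1n}$ with probability at least $3/4$.

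A union bound over $\mathcal N^m$ shows that $\mathcal N^m\cap\mathcal D_\delta=\emptyset$ with probability at least $1/2$. On this event,
$$\mathcal F_W(U_0;\mathcal D_\delta)\le mL(W)/n-\epsilon^2.$$
Both sides concentrate by Proposition 1, which proves the claim. ∎

**Proposition 5.** *For any SBM as in Definition 1, suppose that $\lambda\chi\le1$ or $\lambda_0>\lambda$. Then the samples are uninformative for every fixed $m$. If $\beta=\infty$, then with probability $1-o(1)$ every maximizer has overlap $o(1)$.*

*Proof.* Put $\Lambda=\max(\lambda_0,1/\chi)$, so that $\Lambda\ge\lambda$. We first note that
$$\liminf_nN_n\ge\sup_h\Psi_\Lambda(h).$$
If $\Lambda=1/\chi$, the supremum is $F(0)$, and this is Lemma 4(b) with $v=0$. If $\Lambda=\lambda_0$, it follows from $\frac\Lambda2\bar s^2\ge h\bar s-\frac{h^2}{2\Lambda}$.

Apply (16) with $\lambda_1=\Lambda$. For every $\epsilon>0$ there is $c(\epsilon)>0$ such that, for large $n$,

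$$\mathcal F(U;\operatorname{ov}\ge\epsilon)\le N_n-c(\epsilon). \tag{19}$$

When $\Lambda>\lambda$, the gap comes from the last term of (16). When $\Lambda=\lambda$, both equal $1/\chi$, and the gap comes from Proposition 2(c).

By Proposition 4 with $m=1$, the configurations outside $\mathcal D_\delta$ carry the free energy $N_n-o(1)$ under $U_0$. On them $|U-U_0|=O(\delta^2)$. Since $\delta$ is arbitrary,

$$\mathcal F(U)\ge N_n-o(1). \tag{20}$$

By (4), (19) and (20), each sample has overlap $o(1)$ in probability. The same holds for all maximizers when $\beta=\infty$.

Now fix $\delta$, and let $c$ be given by Proposition 4. Under $U$, the tuples in $\mathcal D_\delta$ whose members all have overlap at most $\epsilon$ have free energy at most $mN_n-c+O(m\epsilon^2)$. Take $\epsilon$ small and use (4) and (20). We conclude that the samples lie outside $\mathcal D_\delta$ with probability $1-o(1)$.

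Finally, we use an exchangeability argument like the one in the converse of [Ye20]. The joint law of $X$ and the samples is invariant under permutations of the vertices. So, given the samples and all the counts $|I_\omega\cap V_\ell|$, the labeling $X$ is uniform among those with these counts.

Let $T=\{i:\hat\sigma_i=1\}$ for an estimate $\hat\sigma$. After conditioning also on any internal randomness of the algorithm, $T$ is fixed. The hypergeometric variance bound gives
$$|T\cap V_\ell|=\sum_{\omega:\,I_\omega\ne\emptyset}|T\cap I_\omega|\,\frac{|I_\omega\cap V_\ell|}{|I_\omega|}+O_P(\sqrt n)=p_\ell|T|+O(2^m\delta n)+O_P(\sqrt n).$$
Since $\delta$ is arbitrary, $\operatorname{ov}(\hat\sigma)\to0$ in probability. ∎

This proves Theorem 1(ii) and the remaining assertions of Theorem 2.

## IX. Future directions

Our thresholds are exact when the degree diverges. At a fixed degree, Theorem 3 leaves a window of width $O(d^{-1/15})$ above the KS bound, and we do not know whether minimum bisection fails anywhere in it. For two communities we have not treated the boundary $\lambda_0=\lambda>1/\chi$, where consensus and the planted partition have the same free energy. For more communities, the whole range $1/\chi<\lambda_0\le\lambda$ remains open.

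A second direction concerns other estimators. Lemma 2 uses binary spins and a single Parisi equation. It would be interesting to find the thresholds for minimum multiway cuts, and for graphs whose vertices have unequal expected degrees. In both cases the glass phase may push the threshold strictly above the KS bound.

## Appendix: Auxiliary lemma used in Section V

**Lemma 5.** *Let $w\not\equiv0$ be odd, smooth and nondecreasing. Suppose that $w$ is concave on $(0,\infty)$, and that $w$ and its derivatives are bounded. Let $E$ denote expectation under the density with logarithmic derivative $w(x)-x$. Then*
$$E\big[w''^2-2w'^3-2w'^2+2w^2\big]>0.$$

*Proof.* Call the integrand $I$. We add terms of mean zero until it is pointwise positive. By symmetry it suffices to work on $x>0$. Put
$$r=w/x,\qquad y=r-w'.$$
The hypotheses give $r>0$ and $0\le y\le r$, with $y=O(x^2)$ near zero. Also
$$xr'=-y,\qquad xy'=-y-xw''.$$
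For an odd function $J$, let $\mathcal SJ=J'+(r-1)xJ$. Integration by parts gives $E\,\mathcal SJ=0$ for the functions used below, since they vanish at zero and grow at most polynomially.

Take $J_1=2x(r^2+r^3)$. Expanding $w'=r-y$ gives
$$I+\mathcal SJ_1=w''^2-2y^2-6ry^2+2y^3+2x^2r^4.$$
Next take
$$J_2=\frac{y^2}x\Big(3-\frac yr\Big)+\frac12xy^2(r-y).$$
Since $y\le r$, we have $xJ_2\ge2y^2$. Therefore
$$I+\mathcal SJ_1-\mathcal SJ_2\ \ge\ w''^2-6ry^2+2y^3+2x^2r^4-J_2'-rxJ_2\ =:\ \frac{r^2}{x^2}\,Q.$$
It remains to show that $Q>0$.

Put $\eta=y/r\in[0,1]$, $z=x^2r>0$ and $\xi=-xw''/r$. Differentiation gives
$$\frac{x^2}{r^2}J_2'=\xi(6\eta-3\eta^2)-9\eta^2+4\eta^3-\eta^4+\frac z2\big[\xi\eta(2-3\eta)-\eta^2(1-\eta)\big].$$
Hence
$$Q=\xi^2-\xi\Big[6\eta-3\eta^2+\frac z2\eta(2-3\eta)\Big]+9\eta^2-4\eta^3+\eta^4-\frac z2\eta^2(17-5\eta)+z^2\Big[2-\frac12\eta^2(1-\eta)\Big].$$
Completing the square in $\xi$,
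$$Q\ge\frac54\eta^3(4-\eta)-\frac z4\eta^2(46-34\eta+9\eta^2)+z^2\Big[2-\frac{\eta^2}{16}(12-20\eta+9\eta^2)\Big].$$

The function $\eta^2(12-20\eta+9\eta^2)$ has derivative $12\eta(2-3\eta)(1-\eta)$. Its maximum on $[0,1]$ is therefore $32/27$, and the coefficient of $z^2$ is at least $52/27$. This settles the case $\eta=0$.

For $\eta>0$, note that $80\cdot52/27>154$. So the quadratic in $z$ has negative discriminant provided that
$$154(4-\eta)-\eta(46-34\eta+9\eta^2)^2>0.$$
With $e=1-\eta\in[0,1]$, the left side equals
$$21-77e+38e^2+346e^3+207e^4+81e^5.$$
This is positive, because $343e^3+8+8\ge84e$ by the arithmetic–geometric mean inequality. ∎
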